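# Stochastic Revealed Preferences with Measurement Error: Analytic Solutions and the Divide between Two and Three Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aguiar and Kashaev (2021) reduce the revealed-preference analysis of mismeasured consumption panels to a semi-analytic condition. That condition contains an integral over all rationalizable latent arrays, and it is stated under nondegeneracy and bounded-support assumptions. We remove the integral and both assumptions in the environments of their two applications. For static utility maximization with known expenditure and mean-zero error in either consumption or prices, exact rationalizability is equivalent to an explicit linear system. With $T$ periods, the system has $O(T^2)$ inequalities per observed array for two goods, and $O(T(T+L)3^T)$ for $L$ goods. Three goods already rule out a small system: in the worst case every linear characterization has $2^{\Omega(T/\log T)}$ inequalities. With three goods, deciding rationalizability and approximating the maximum-entropy moment are both NP-hard, and our $2^{O(T)}$ running time is optimal under the exponential time hypothesis. For survey data with exact prices and mean-budget neutrality, we solve every first-order-conditions model. Approximate rationalizability then depends on consumption only through mean expenditures.

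## 1. Introduction

Revealed-preference (RP) conditions restrict true prices and true consumption, but researchers usually observe noisy versions of them. Aguiar and Kashaev (2021), henceforth AK, ask whether the observed distribution can be produced by rational consumers and by errors that satisfy a centering condition. Their main result (Theorem 4) reduces this question to an equation in finitely many multipliers.

That solution is semi-analytic. Evaluating the equation requires an integral over all latent arrays that satisfy the RP inequalities, and AK compute it by simulation. The theorem also needs a nondegeneracy assumption that fails in budget-allocation experiments. Finally, the finite multiplier that it asserts need not exist (Example 1). The support-function characterization, proved under minimal assumptions by Li (2026), avoids the last two problems. However, it replaces the integral by a maximization over the same nonconvex set, and leaves that maximization to the user.

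Our main result solves this problem for static utility maximization with error in either prices or consumption, where expenditure is known in the second case. It applies to any centering condition imposed period by period. For the trembling-hand and misperception conditions of AK, it gives a linear system that characterizes *exact* rationalizability. The system has quadratic size in the number of periods when there are two goods, and singly exponential size otherwise.

Our second result shows that this is close to the best possible. With three goods, as in the experiment studied by AK, no linear characterization of polynomial size exists. This statement needs no complexity-theoretic hypothesis. Under the exponential time hypothesis, no algorithm of any kind decides rationalizability in subexponential time. Simulation does not avoid the difficulty, because the integral of AK is itself NP-hard to approximate.

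Our third result treats survey data with exact prices and mean-budget neutrality, for any model characterized by first-order conditions. When there are finitely many price paths and the discount factors lie in a compact set, it also determines exactly when the model has no testable implications.

The formulas do not cover simultaneous errors in prices and consumption, or every centering condition that AK allow. The lower bounds are worst-case statements, and we do not reanalyze their data.

### Outline

Section 2 describes the model and the data environments. Section 3 contains the results. Section 4 discusses related work, and Section 5 concludes. The proofs are in the Appendix.

## 2. The Revealed-Preference Approach with Measurement Error

### 2.1. Statistical Rationalizability

There are $L$ goods and $T$ periods $t\in\mathcal T=\{0,\dots,T-1\}$. Boldface denotes random objects. A model is a nonempty set $\mathcal K\subseteq\mathbb R_{++}^T$ of possible ratios of the marginal utility of income to the discount factor. The static model has $\mathcal K=\mathbb R^T_{++}$. Exponential discounting has $\kappa_t=d^{-t}$, with $d$ in a given subset of $(0,1]$.

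An array of true prices $\rho_t^*\in\mathbb R^L_{++}$ and true bundles $c_t^*\in\mathbb R^L_+\setminus\{0\}$ is *consistent* if there are $\kappa\in\mathcal K$ and $v\in\mathbb R^T$ such that

$$v_t-v_s\ge\kappa_t\rho_t^{*\prime}(c_t^*-c_s^*)\qquad\text{for all }s,t\in\mathcal T.\tag{1}$$

The researcher observes $\mathbf x=(\boldsymbol\rho_t,\mathbf c_t)_{t\in\mathcal T}$, with expenditures $\mathbf y_t=\boldsymbol\rho_t'\mathbf c_t>0$. Let $E(x)$ be the set of consistent true arrays that obey the support restrictions on the error. Let $g(x,e)\in\mathbb R^q$ be the measurement error moment. All primitives are Borel, and measurability is understood with respect to completed measures.

Let $\mathcal M$ be the set of values of $\mathbb E[g(\mathbf x,\mathbf e)]$ over all conditional laws of $\mathbf e$ given $\mathbf x$ such that $\mathbf e\in E(\mathbf x)$ a.s. and $g$ is integrable. This set is convex. Put $D=\inf_{m\in\mathcal M}\|m\|$.

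**Definition 1.** The array $\mathbf x$ is *rationalizable* if $0\in\mathcal M$. It is *approximately rationalizable* if $D=0$.

As in the reduced problem of AK, both notions impose (1) almost surely.

**Assumption 1 (Feasibility).** The set $\mathcal M$ is nonempty.

### 2.2. Measurement Error in Different Data Sets

**Assumption 2 (One-Sided Error).** The model is static, and one of the following holds.

1. Prices and expenditures are exact. We then write $z_t=c_t^*$, $\bar z_t=c_t$, and $a_t=\rho_t/y_t$, so that $a_t'z_t=1$.
2. Consumption is exact. We then write $z_t=\rho_t^*$, $\bar z_t=\rho_t$, and $a_t=c_t$.

All support restrictions take the form $z_t\in Z_t(x)$, and $g=(g_t(x,z_t))_{t\in\mathcal T}$.

This assumption allows bounded errors, instruments, and the condition on log prices that AK propose for scanner data. Their trembling-hand and misperception specifications are the following special case.

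**Assumption 3 (Experimental Data).** Assumption 2 holds, $\bar{\mathbf z}$ is integrable, and $g_t=\bar z_t-z_t$. Apart from the sign restrictions, $Z_t(x)$ is defined by $a_t'z_t=a_t'\bar z_t$.

**Assumption 4 (Survey Data).** Prices are exact, true consumption is subject only to the sign restrictions, $\mathbf y$ is integrable, and $g=(y_t-\rho_t'c_t^*)_{t\in\mathcal T}$.

Each of Assumptions 3 and 4 implies Assumption 1. Under Assumption 3, take every $z_t$ proportional to $(1,\dots,1)'$. Under Assumption 4, take a small bundle that is constant over time.

## 3. Econometric Framework

### 3.1. The Semi-analytic Solution and the Support Function

For a user-specified law $\eta$, AK define the maximum-entropy moment

$$\tilde h(x;\gamma)=\frac{\int_{E(x)}g(x,e)\exp(\gamma'g(x,e))\,d\eta(e|x)}{\int_{E(x)}\exp(\gamma'g(x,e))\,d\eta(e|x)}.$$

Their Theorem 4 states that approximate rationalizability is equivalent to $\mathbb E[\tilde h(\mathbf x;\gamma)]=0$ for some finite $\gamma$. It assumes that $\mathbf x$ has bounded support, and that $g$ can be made componentwise positive and also componentwise negative. The second requirement always fails under Assumption 3, because $a_t'g_t=0$. Even when both requirements hold, a finite solution may not exist.

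**Example 1.** Take exponential discounting under Assumption 4, with one good, $\rho=(1,2)$, and $c=(1,1)$. Zero error rationalizes these data. The inequalities (1) are solvable if and only if $c_1^*\le c_0^*$. Let $\eta$ have a positive density with Gaussian tails, which meets the conditions of AK. Every finite tilt of $\eta$ gives $c_1^*$ a strictly smaller mean than $c_0^*$. Centering requires both means to equal one. Hence $\tilde h(x;\gamma)\neq0$ for every $\gamma$.

We work instead with the support function

$$h(x;\gamma)=\sup_{e\in E(x)}\gamma'g(x,e).$$

The next lemma restates the known support-function characterization (Ekeland et al., 2010; Schennach, 2014; Li, 2026) in a form that always has a finite and unique multiplier.

**Lemma 1.** *Under Assumption 1, $\gamma\mapsto\mathbb E[h(\mathbf x;\gamma)]+\|\gamma\|^2/2$ has a unique minimizer $\gamma_0\in\mathbb R^q$, and*

$$D=\|\gamma_0\|=\max_{\|\gamma\|\le1}\,-\mathbb E[h(\mathbf x;\gamma)].$$

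What remains is to eliminate the RP inequalities from $h$.

### 3.2. Analytic Solution for the Static Model

We describe two systems of *cells* and *weights*. Each cell $j$ belongs to a period $t(j)$ and is a set $R_j(x)\subseteq Z_{t(j)}(x)$. The admissible weights form a polytope $\Phi(x)$. In both systems, weights are nonnegative and empty cells have weight zero.

**System A (any number of goods).** Consider the directed graph whose nodes are the subsets of $\mathcal T$. It has an arc from $S$ to $S\cup B$ for each nonempty $B$ disjoint from $S$. Each arc carries one cell for each $t\in B$:

$$R_{t,S,B}=\{z\in Z_t:\ a_t'z<a_s'z\ \text{ for all }s\in S,\quad a_t'z\le a_s'z\ \text{ for all }s\in B\}.$$

Weights are admissible if there is a unit flow from $\emptyset$ to $\mathcal T$ such that the weight of each cell is the flow on its arc.

**System B (two goods).** The cells of period $t$ are the subsets of $Z_t$ on which the signs of $(a_s-a_t)'z$, $s\in\mathcal T$, take given values. At most $2T-1$ of them are nonempty. Weights are admissible if they sum to one in each period and, for all $s\ne t$,

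$$\sum_{j:\ t(j)=s,\ R_j\subseteq H_{st}}\phi_j\ \le\sum_{j:\ t(j)=t,\ R_j\subseteq H_{st}}\phi_j,\qquad H_{st}=\{z:(a_s-a_t)'z>0\}.\tag{2}$$

We can now state the main result.

**Theorem 1.** *Suppose Assumption 2 holds. Use System A, or either system if $L=2$. Then, with the sum taken over cells of positive weight,*

$$h(x;\gamma)=\max_{\phi\in\Phi(x)}\sum_j\phi_j\sup_{z\in R_j(x)}\gamma_{t(j)}'g_{t(j)}(x,z).\tag{3}$$

*If Assumption 3 also holds, the following are equivalent:*

1. *The array $\mathbf x$ is rationalizable.*
2. *There are measurable weights $\phi(x)\in\Phi(x)$ and points $z_j(x)$, with $z_j(x)\in R_j(x)$ whenever $\phi_j(x)>0$, such that*

$$\mathbb E\Big[\sum_{j:\ t(j)=t}\phi_j(\mathbf x)z_j(\mathbf x)\Big]=\mathbb E[\bar{\mathbf z}_t]\qquad\text{for all }t\in\mathcal T.\tag{4}$$

Every supremum in (3) involves a single period. In System A the outer maximum is a longest-path problem with fewer than $3^T$ arcs. In System B it is a linear program with fewer than $2T^2$ variables.

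Condition 2 is linear in $\phi_j$ and $m_j=\phi_jz_j$, with the understanding that a cell of weight zero has $m_j=0$ and imposes no strict inequality. For each $x$ it has $O(T(T+L)3^T)$ inequalities in System A and $O(T^2)$ in System B.

**Corollary 1.** *Suppose Assumption 3 holds and $\mathbf x$ takes finitely many rational values with rational probabilities. Then rationalizability and approximate rationalizability can each be decided in time $2^{O(T)}$ times a polynomial in the input length. If $L=2$, they can be decided in polynomial time.*

### 3.3. The Case of Three Goods

System B has no counterpart for three goods. Recall that the exponential time hypothesis (ETH) asserts that 3-SAT has no subexponential-time algorithm.

**Theorem 2.** *Let $L=3$, and let Assumption 3 hold with either type of error. The following statements hold even if $\mathbf x$ is nonrandom and $a_t'\bar z_t=1$ for all $t$. In parts 1 and 2, rationalizability may be exact or approximate.*

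1. *Deciding rationalizability is NP-hard under Turing reductions. Under ETH, it cannot be done in time $2^{o(T)}$ times a polynomial in the input length.*
2. *For infinitely many $T$ there are positive vectors $(a_t)_{t\in\mathcal T}$ with the following property. Take any system of linear equations and inequalities, in $\bar z$ and any auxiliary variables, that is solvable exactly when the data are rationalizable. Then it has $2^{\Omega(T/\log T)}$ inequalities.*
3. *Let $\eta$ be uniform on $E(x)$, as in the experimental application of AK. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $\tilde h(x;\gamma)$ to accuracy $\epsilon$ in time polynomial in the input length and $1/\epsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm does so with success probability $2/3$.*

Thus, under ETH, the running time in Corollary 1 is optimal up to the constant in the exponent. Without any hypothesis, the size of System A is optimal for three goods up to a logarithmic factor in the exponent.

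### 3.4. Analytic Solution for Survey Data

A *circulation* is an array $\nu_{st}\ge0$ with $\sum_s\nu_{st}=\sum_s\nu_{ts}$ for every $t$. Say that $\gamma\in\mathbb R^T$ is *certified at* $\rho$ if, for every $\kappa\in\mathcal K$, some circulation satisfies

$$\gamma_t\rho_t\ge\sum_s\nu_{st}(\kappa_s\rho_s-\kappa_t\rho_t)\qquad\text{componentwise, for all }t\in\mathcal T.\tag{5}$$

**Theorem 3.** *Suppose Assumption 4 holds, and let $\mathcal K$ be any model. Then $h(x;\gamma)=\gamma'y$ if $\gamma$ is certified at $\rho$, and $h(x;\gamma)=+\infty$ otherwise. The following are equivalent:*

1. *The array $\mathbf x$ is approximately rationalizable.*
2. *$\gamma'\mathbb E[\mathbf y]\ge0$ for every $\gamma$ that is almost surely certified at $\boldsymbol\rho$.*

**Corollary 2.** *Suppose Assumption 4 holds and $\boldsymbol\rho$ has finite support $\mathcal R$.*

1. *With rational inputs, approximate rationalizability can be decided in polynomial time if $\mathcal K$ is a finite list. For fixed $T$, the same holds for exponential discounting with an interval of discount factors.*
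2. *Let $\mathcal K$ be compact. Every array with price support $\mathcal R$ is approximately rationalizable if and only if, for each $t$, there are $\rho\in\mathcal R$, $\kappa\in\mathcal K$, and $b\in\mathbb R_+^L\setminus\{0\}$ such that*

$$\kappa_t\rho_t'b\le\kappa_s\rho_s'b\qquad\text{for all }s\in\mathcal T.\tag{6}$$

Condition (6) says that period $t$ is the cheapest time to buy some basket, on some price path and at some admissible discount factor. It can be checked from prices alone. Pooling more price paths makes it easier to satisfy, so it is worth checking before mean-budget neutrality is used on a pooled panel.

### 3.5. Testing

The formulas above yield a test that involves no simulation. For a sample $\mathbf x_1,\dots,\mathbf x_n$, let

$$\hat D_n=\max_{\|\gamma\|\le1}\,-\frac1n\sum_{i=1}^nh(\mathbf x_i;\gamma).$$

This is a concave maximization. Standard concentration inequalities give the following result.

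**Proposition 1.** *Suppose Assumption 1 holds, the sample is i.i.d., and $\|g(x,e)\|\le\bar g$ whenever $e\in E(x)$. Let $k_n=\bar g\,(1+\sqrt{2\log(1/\alpha)})/\sqrt n$. If $D=0$, then $\mathbb P(\hat D_n>k_n)\le\alpha$ for every $n$. If $D>k_n$, then*

$$\mathbb P(\hat D_n\le k_n)\le\exp\big(-n(D-k_n)^2/(2\bar g^2)\big).$$

**Remark 1.** Replacing $h$ by an upper bound lowers $\hat D_n$, and so preserves the level. When $T$ is too large for System A, one such bound is obtained by splitting the periods into groups and adding up (3) over the groups. This may reduce power.

## 4. Relation to the Literature

The inequalities (1) are due to Afriat (1967), Varian (1982), and Browning (1989). The statistical framework is that of AK, who build on Schennach (2014). Lemma 1 and the technique behind Proposition 1 are not new. Our contribution is the solution of the inner problem and the lower bounds that match it.

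System B rests on two earlier ideas. With two goods, pairwise comparisons suffice for rationality (Rose, 1958; Banerjee and Murphy, 2006). Hoderlein and Stoye (2015) use this fact and a comonotone coupling to characterize error-free demand distributions, and we apply their coupling to the latent variables. System A combines the subset recursion of Held and Karp (1962), the flow representation of random orders in Fiorini (2004), and the disjunctive formulation of Balas (1998). Theorem 3 uses the convexity of (1) for fixed $\kappa$, which also underlies the aggregation results for quasilinear utility in Allen and Rehbeck (2019).

Two results are closest to Theorem 2. Smeulders et al. (2021) show that the random utility test of Kitamura and Stoye (2018) is NP-hard when the number of goods is part of the input. Boodaghians and Vetta (2015) show that deleting the fewest observations to restore rationality is easy with two goods and NP-hard with three. Neither result implies ours. In our problem the number of goods is fixed, only means are matched, and every latent bundle may move over its whole budget plane. The main work in the proof is to confine these bundles by means of the RP inequalities alone.

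## 5. Conclusion

In the experimental and survey environments of AK, the integral in the semi-analytic solution can be replaced by explicit linear conditions. For the static model in experiments, the problem is polynomial with two goods and, under ETH, exponential with three. We leave open the case of simultaneous errors in prices and consumption. We also leave open whether exponential discounting with a continuum of discount factors can be decided in time polynomial in $T$.

## References

Afriat, S. N. (1967). The construction of utility functions from expenditure data. *International Economic Review*, 8, 67–77.

Aguiar, V. H. & Kashaev, N. (2021). Stochastic revealed preferences with measurement error. *Review of Economic Studies*, 88, 2042–2093. Numbering follows arXiv:1810.05287.

Allen, R. & Rehbeck, J. (2019). Assessing misspecification and aggregation for structured preferences. Working paper.

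Balas, E. (1998). Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89, 3–44.

Banerjee, S. & Murphy, J. H. (2006). A simplified test for preference rationality of two-commodity choice. *Experimental Economics*, 9, 67–75.

Basu, S., Pollack, R., & Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*. Springer.

Bertsekas, D. P. & Shreve, S. E. (1978). *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press.

Boodaghians, S. & Vetta, A. (2015). Testing consumer rationality using perfect graphs and oriented discs. In *Web and Internet Economics (WINE 2015)*.

Browning, M. (1989). A nonparametric test of the life-cycle rational expectations hypothesis. *International Economic Review*, 30, 979–992.

Ekeland, I., Galichon, A., & Henry, M. (2010). Optimal transportation and the falsifiability of incompletely specified economic models. *Economic Theory*, 42, 355–374.

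Fiorini, S. (2004). A short proof of a theorem of Falmagne. *Journal of Mathematical Psychology*, 48, 80–82.

Göös, M., Jain, R., & Watson, T. (2018). Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47, 241–269.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Held, M. & Karp, R. M. (1962). A dynamic programming approach to sequencing problems. *Journal of the SIAM*, 10, 196–210.

Hoderlein, S. & Stoye, J. (2015). Testing stochastic rationality and predicting stochastic demand: The case of two goods. *Economic Theory Bulletin*, 3, 313–328.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 512–530.

Kitamura, Y. & Stoye, J. (2018). Nonparametric analysis of random utility models. *Econometrica*, 86, 1883–1909.

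Li, L. (2026). Identification and counterfactual analysis in incomplete models with support and moment restrictions. arXiv:2603.07722.

Rose, H. (1958). Consistency of preference: The two-commodity case. *Review of Economic Studies*, 25, 124–125.

Schennach, S. M. (2014). Entropic latent variable integration via simulation. *Econometrica*, 82, 345–385.

Smeulders, B., Cherchye, L., & De Rock, B. (2021). Nonparametric analysis of random utility models: Computational tools for statistical testing. *Econometrica*, 89, 437–455.

Varian, H. R. (1982). The nonparametric approach to demand analysis. *Econometrica*, 50, 945–973.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43, 441–466.

## A. Appendix

### A.1. Proof of Lemma 1

We first show that $\sigma(\gamma):=\sup_{m\in\mathcal M}\gamma'm$ equals $\mathbb E[h(\mathbf x;\gamma)]$. The inequality $\le$ is immediate.

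For the converse, let $\mathbf e^\circ$ be the latent array provided by Assumption 1. By measurable selection (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50), $h(\cdot;\gamma)$ is measurable and there is $e_k(x)\in E(x)$ with $\gamma'g(x,e_k(x))\ge\min\{h(x;\gamma),k\}-1/k$. Use $e_k$ where it gives a larger value of $\gamma'g$ than $\mathbf e^\circ$ and has $\|g\|\le r$. Use $\mathbf e^\circ$ elsewhere. The resulting mean lies in $\mathcal M$. Letting $r\to\infty$ and then $k\to\infty$ gives $\sigma(\gamma)\ge\mathbb E[h(\mathbf x;\gamma)]$ by monotone convergence.

Let $m_0$ be the point of the closure of $\mathcal M$ nearest to the origin. Then $\sigma(\gamma)\ge\gamma'm_0$ for all $\gamma$, with equality at nonnegative multiples of $-m_0$. Since $\gamma'm_0+\|\gamma\|^2/2$ is uniquely minimized at $-m_0$, we get $\gamma_0=-m_0$. The same comparison gives $\max_{\|\gamma\|\le1}-\sigma(\gamma)=\|m_0\|=D$. ∎

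### A.2. Proof of Theorem 1

*Step 1: Cycles.* Given $(z_t)$, draw an arc $t\to s$ if $a_s'z_t\le a_t'z_t$, and call it strict if the inequality is strict. With price error this is the direct revealed preference relation. With consumption error it is the reverse of that relation. By Afriat's theorem (Varian, 1982), the array is consistent if and only if no cycle contains a strict arc.

Call a zero-one vector in $\Phi(x)$ a *selection*. It picks one cell in each period. We prove two properties of both systems.

* (P1) An array belongs to $E(x)$ if and only if it lies in the cells of some selection.
* (P2) Every $\phi\in\Phi(x)$ is the mean of a random selection whose law depends measurably on $(x,\phi)$.

*Step 2: System A.* Selections correspond to paths from $\emptyset$ to $\mathcal T$ with nonempty cells. Such a path is an ordered partition of $\mathcal T$.

If the array is consistent, take the strongly connected components of the graph in Step 1, and order them so that no arc goes backward. No component contains a strict arc. Hence $z_t\in R_{t,S,B}$, where $B$ is the component of $t$ and $S$ is the union of the earlier components. Conversely, suppose the array lies in the cells of an ordered partition. Then no arc goes backward and every strict arc goes forward, so no cycle contains a strict arc. This proves (P1).

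For (P2), start at $\emptyset$ and leave each node along an arc chosen with probability proportional to its flow. By induction on the size of the node, each arc is used with probability equal to its flow.

*Step 3: System B.* With two goods, if some cycle contains a strict arc, then some cycle of length two does (Banerjee and Murphy, 2006). There is a strict arc $s\to t$ exactly when $z_s\in H_{st}$. There is no arc $t\to s$ exactly when $z_t\in H_{st}$. Consistency therefore means that $z_s\in H_{st}$ implies $z_t\in H_{st}$, for all $s\neq t$. This is (2) for a zero-one vector, which proves (P1).

For (P2), index a vector $z\in\mathbb R^2_+\setminus\{0\}$ by the ratio $u\in[0,1]$ of its second coordinate to the sum of its coordinates. The sign of $(a_s-a_t)'z$ is a monotone function of $u$. So the cells of a period occupy disjoint intervals of $u$, and $H_{st}$ is an upper or a lower interval. Order the cells of each period by $u$. Draw one uniform variable $\mathbf U$, and in every period pick the cell at quantile $\mathbf U$ of the weights.

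Let $p_s\le p_t$ be the two sides of (2). If $H_{st}$ is a lower interval, the cells picked in periods $s$ and $t$ lie in it on the events $\{\mathbf U<p_s\}$ and $\{\mathbf U<p_t\}$, up to null sets. If it is an upper interval, the events are $\{\mathbf U>1-p_s\}$ and $\{\mathbf U>1-p_t\}$. In both cases the first event is contained in the second. Thus the picked cells form a selection almost surely.

*Step 4: Formula (3).* By (P1), $E(x)$ is the union over selections of products of cells. The supremum of $\sum_t\gamma_t'g_t$ over a product is the sum of the suprema. Hence $h$ is the maximum over selections of the objective in (3). By (P2), this equals the maximum over $\Phi(x)$.

*Step 5: Exact rationalizability.* Suppose $\mathbf z$ rationalizes $\mathbf x$. Take the first selection, in a fixed enumeration, whose cells contain $\mathbf z$. Let $\phi_j(x)$ be the probability, given $\mathbf x=x$, that cell $j$ is selected. Let $z_j(x)$ be the mean of $\mathbf z_{t(j)}$ given that event and $\mathbf x=x$. The sets $\Phi(x)$ and $R_j(x)$ are convex, and a convex subset of Euclidean space contains the mean of any integrable law that it carries. So $\phi(x)\in\Phi(x)$ and $z_j(x)\in R_j(x)$, and iterated expectations give (4).

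Conversely, given condition 2, draw a selection as in (P2) and put $\mathbf z_{t(j)}=z_j(\mathbf x)$ for each selected cell $j$. The array lies in $E(\mathbf x)$ by (P1). It is integrable and centered by (4). ∎

### A.3. Proof of Corollary 1

Write condition 2 in the variables $(\phi_j,m_j)$, with one copy for each support point. Given a set of active cells, define the *closed system* by setting the variables of the other cells to zero and weakening all strict inequalities. Start with the cells that have positive weight in some $\phi\in\Phi(x)$. These can be found by linear programming.

Ignore (4) for a moment. There is a solution of the original system that gives positive weight to every active cell. Mixing any solution of the closed system with a small multiple of this one gives a solution of the original system. The means generated by the closed system form a polyhedron, so they are exactly the closure of the attainable means. Approximate rationalizability is therefore solvability of the closed system together with (4).

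For exact rationalizability, impose (4) and reject if the closed system is unsolvable. Otherwise, solve one linear program for each inequality and average the results. This gives a solution in which every inequality that can be slack is slack. Accept if every active cell has positive weight and satisfies its strict inequalities. If some cell fails this check, no solution of the original system gives it positive weight, so deactivate it and repeat. The number of rounds is at most the number of cells plus one, and linear programming takes polynomial time. ∎

### A.4. Proof of Theorem 2

We encode the independent sets of a graph with $N$ vertices and $M\ge1$ edges, using $T=N+5M$ periods. Label the vertices $4,8,\dots,4N$ and the edges $1,\dots,M$. For vertex weights $\mu\in[0,1]^N$, let $\mu(I)$ be the weight of a set $I$, and let $\mathrm{opt}(\mu)$ be the largest weight of an independent set. Fix an integer $H\ge500NM$, and put

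$$K=1000N^2,\qquad\theta=\frac1{2M},\qquad\varepsilon=\frac1H.$$

*Step 1: The periods.* Let $\Sigma$ be the triangle with corners $A=(0,H)$ and $(\pm8N,-M-1)$. It contains $[0,4N]\times[-M-1,0]$. Write its points as $\zeta=(\zeta_1,\zeta_2)$. For an edge $k=\{i,i'\}$ with $i<i'$, define

$$b_k=\frac{i'-i}2\in[2,2N],\qquad\xi_{ki}=\zeta_1-i,\qquad\xi_{ki'}=i'-\zeta_1,\qquad\omega_k=Kk(\zeta_2+k).$$

Note that $\xi_{ki}+\xi_{ki'}=2b_k$.

Each period $t$ is given a function $F_t$ on $\Sigma$. A vertex $i$ gives one period, with $F_i=(\zeta_1-i)^2$. An edge $k$ gives three *walls* and two *twins*:

$$\begin{aligned}
\text{walls:}\quad&U_k=\tfrac12-\xi_{ki}\xi_{ki'}-\omega_k,\qquad S_{kl}=U_k+\theta\xi_{kl}\quad(l\in k);\\
\text{twins:}\quad&W_{kl}=U_k-\theta(\xi_{kl}+\omega_k)\quad(l\in k).
\end{aligned}$$

We have $|\xi_{kl}|\le12N$ on $\Sigma$. Hence

$$|U_k+\omega_k|,\quad|S_{kl}+\omega_k|,\quad|W_{kl}+(1+\theta)\omega_k|\ \le\ 160N^2.\tag{7}$$

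A *configuration* assigns a point $\zeta^t\in\Sigma$ to each period. It is *feasible* if the periods can be ordered so that

$$F_t(\zeta^t)\le F_s(\zeta^t)\qquad\text{whenever }s\text{ precedes }t.\tag{8}$$

It is *strictly feasible* if this can be done with strict inequalities. Let $\ell_{kl}$ be the value of $3\xi_{kl}+2\omega_k$ at the point of twin $W_{kl}$. Define the affine objective

$$\Psi_\mu=\sum_{\text{vertices }i}\mu_i\frac{\zeta_2^i}H+8N\sum_k\Big(b_k-\sum_{l\in k}\ell_{kl}\Big)-C\sum_{\text{walls }t}\Big(1-\frac{\zeta_2^t}H\Big).$$

Here $C$ is a positive integer, polynomial in $(N,M,H)$, that bounds the sum of the first two terms over all configurations and all $\mu$.

*Step 2: Every feasible configuration has $\Psi_\mu\le\mathrm{opt}(\mu)$.*

Suppose first that $U_k$ or $S_{kl}$ follows $W_{kl}$. By (8), that wall's point satisfies $\xi_{kl}+\omega_k\le0$ or $2\xi_{kl}+\omega_k\le0$. Thus $\omega_k\le24N<K$ there, which forces $\zeta_2<0$. The last term of $\Psi_\mu$ is then at most $-C$, and $\Psi_\mu\le0$.

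Now suppose every twin $W_{kl}$ follows both $U_k$ and $S_{kl}$. At the twin's point, (8) gives

$$r_1:=\xi_{kl}+\omega_k\ge0,\qquad r_2:=2\xi_{kl}+\omega_k\ge0,\qquad\ell_{kl}=r_1+r_2=\xi_{kl}+2r_1.$$

So $\ell_{kl}\ge0$. Comparing the later twin of edge $k$ with the earlier one in (8) gives $\xi_{kl}\ge b_k$ for the later twin, and hence $\ell_{kl}\ge b_k$. Every edge therefore contributes at most zero to $\Psi_\mu$.

Let $J$ be the set of vertices with $\zeta_2^i>0$. If $l\in J$ is an endpoint of $k$, then $\omega_k\ge K$ at $\zeta^l$. By (7), $W_{kl}<0\le F_l$ at that point, so vertex $l$ precedes $W_{kl}$.

Suppose both endpoints of $k$ lie in $J$. Then the earlier twin $W_{kl}$ satisfies $W_{kl}\le F_l=\xi_{kl}^2$ at its own point. Since $U_k=\xi_{kl}^2-2b_k\xi_{kl}+\frac12-\omega_k$, this reads

$$\tfrac12\le2b_k\xi_{kl}+\omega_k+\theta r_1=(2b_k-1)r_2-(2b_k-2-\theta)r_1\le4Nr_2.$$

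Hence the earlier twin has $\ell_{kl}\ge1/(8N)$, and edge $k$ contributes at most $-1$.

It follows that $\Psi_\mu$ is at most $\mu(J)$ minus the number of edges inside $J$. Deleting one endpoint of each such edge leaves an independent set, so this quantity is at most $\mathrm{opt}(\mu)$.

*Step 3: For every independent set $I$ there is a strictly feasible configuration with $|\Psi_\mu-\mu(I)|\le42NM/H$ for all $\mu$.*

Order and place the periods as follows.

1. Put the vertices in $I$ at $A$, in decreasing order of $F_i(A)$.
2. For $k=1,\dots,M$ in turn, choose an endpoint $l\notin I$ and let $l'$ be the other endpoint. Put the three walls at $A$, in decreasing order of their values there. Then put $W_{kl}$ at the point where $(\xi_{kl},\omega_k)=(0,\varepsilon)$. Then put $W_{kl'}$ at the point where $(\xi_{kl'},\omega_k)=(b_k+\varepsilon,-b_k)$.
3. Put each remaining vertex $i$ at $(i,-M-1)$.

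We check that (8) holds strictly.

At $A$, the vertex functions take distinct nonnegative values. The three walls of edge $k$ also take distinct values, and by (7) these are at most $-Kk(H+k)+160N^2<0$. For $k'<k$ we have $(1+\theta)k'\le k-\frac12$. So all functions of edge $k'$ are at least $-K(k-\frac12)(H+k)-160N^2$ at $A$, which is strictly larger.

The points of both twins of edge $k$ have $\zeta_1\in[0,4N]$ and $|\zeta_2+k|<\frac12$, so they lie in $\Sigma$. At these points $\omega_{k'}<-K/2$ for $k'<k$, and all functions of earlier edges exceed $1$ by (7).

At the first twin's point, $W_{kl}<U_k<\frac12$, and the other two walls are at least $U_k$. Also $F_i\ge16$ for every $i\in I$, because $\zeta_1=l\notin I$.

At the second twin's point,

$$U_k=\tfrac12-b_k^2+\varepsilon^2+b_k<0,\qquad W_{kl'}=U_k-\theta\varepsilon,\qquad W_{kl}=U_k+\theta\varepsilon.$$

The other two walls exceed $U_k$ there, and the vertex functions are nonnegative.

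At $(i,-M-1)$ we have $F_i=0$. The other vertex functions are positive. All edge functions are positive by (7), since $\omega_k\le-K$.

Finally, $\ell_{kl}+\ell_{kl'}=b_k+5\varepsilon$ for every edge. Therefore

$$0\le\mu(I)-\Psi_\mu\le\frac{N(M+1)+40NM}{H}\le\frac{42NM}H.$$

*Step 4: The data.* Identify $\Sigma$ with the unit simplex in $\mathbb R^3$ through barycentric coordinates $\hat z$. Each function $F_t-\zeta_1^2$ is affine, so it equals $f_t'\hat z$ for some $f_t\in\mathbb R^3$. Likewise $\Psi_\mu=\sum_t\psi_{\mu,t}'\hat z_t$.

For a small $\tau>0$, put

$$a_t=(1,1,1)'+\tau f_t,\qquad z_t=\hat z_t/(a_t'\hat z_t).$$

This identifies configurations with nonnegative arrays that satisfy $a_t'z_t=1$. The sign of $(a_s-a_t)'z_t$ is that of $F_s(\zeta^t)-F_t(\zeta^t)$. By Step 2 of Appendix A.2, consistent arrays are feasible. Strictly feasible arrays are consistent, after an arbitrarily small perturbation if $z_t$ must be strictly positive.

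Choose $1/\tau$ to be an integer, polynomial in $(N,M,H)$, large enough that every $a_t$ is positive and $|\psi_\mu'z-\Psi_\mu|\le1/H$ for all configurations and all $\mu$. Let $P$ be the closed convex hull of the consistent arrays, and let $\sigma_P$ be its support function. Let $z^I\in P$ be the array from Step 3. Steps 2 and 3 give

$$|\sigma_P(\psi_\mu)-\mathrm{opt}(\mu)|\le\frac{43NM}H,\qquad|\psi_\mu'z^I-\mu(I)|\le\frac{43NM}H.\tag{9}$$

A nonrandom observation $\bar z$ is approximately rationalizable if and only if $\bar z\in P$. The exactly rationalizable observations form a convex set with closure $P$, so they include the relative interior of $P$.

*Step 5: Part 1.* Take $H=500NM$ and $\mu=(1,\dots,1)$. By (9), the integer nearest to $\sigma_P(\psi_\mu)$ is the independence number of the graph.

The $a_t$ are distinct, by the strict feasibility in Step 3. Consider the array with coordinates $z_{tl}=1/(3a_{tl})$, and order the periods by decreasing $\prod_la_{tl}$. The arithmetic-geometric mean inequality gives $a_s'z_t>1$ whenever $s$ precedes $t$. So this array is positive and strictly feasible. Within the affine space $\{a_t'z_t=1\text{ for all }t\}$, it is the center of a ball contained in $P$, whose radius is computable and has polynomial bit length.

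Linear functions can be maximized to any given accuracy in oracle-polynomial time over a convex body that has a known inner ball, a known outer ball, and a weak membership oracle (Grötschel et al., 1988, Section 4.3). By Step 4, a decision procedure for either notion of rationalizability provides such an oracle for $P$. Polynomially many calls, each with $T=N+5M$, therefore compute the independence number. That problem is NP-hard, and under ETH it cannot be solved in time $2^{o(N+M)}$ (Impagliazzo et al., 2001). This proves part 1.

*Step 6: Part 2.* We use two published results.

* The least number of inequalities in a linear description of a polytope, with auxiliary variables allowed, equals the nonnegative rank of its facet-vertex slack matrix. If a description has $r$ inequalities, then any matrix of slacks of valid inequalities at points of the polytope has nonnegative rank at most $r+1$ (Yannakakis, 1991).
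* There are bounded-degree graphs with arbitrarily large $N$ whose independent set polytopes require $2^{\Omega(N/\log N)}$ inequalities in any such description (Göös et al., 2018).

Take one of these graphs, so that $N\le T=O(N)$. Apart from the $N$ nonnegativity constraints, each facet of its independent set polytope has the form $\mu(I)\le\mathrm{opt}(\mu)$ with $\mu\in[0,1]^N$. Hence the matrix $Q=(\mathrm{opt}(\mu)-\mu(I))$, indexed by these facets and by the independent sets, has nonnegative rank $2^{\Omega(N/\log N)}$.

By (9), the nonnegative matrices $Q_H=(\sigma_P(\psi_\mu)-\psi_\mu'z^I)$ converge to $Q$ as $H\to\infty$. The matrices of a given size with nonnegative rank at most $r$ form a closed set. To see this, scale the columns of the left factor to sum to one, so that both factors stay bounded along a convergent sequence. Hence, for large $H$, the nonnegative rank of $Q_H$ is at least that of $Q$.

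Now take a linear characterization with $r$ inequalities. Add the budget equations and the $3T$ sign restrictions, and weaken any strict inequalities. The resulting system describes $P$. Therefore $r+3T+1\ge2^{\Omega(T/\log T)}$, which proves part 2.

*Step 7: Part 3.* Take $H$ and $\mu$ as in Step 5, write $\psi=\psi_\mu$, and let $I$ be a maximum independent set. Let $\bar z$ be the positive array from Step 5. For $\beta>0$, the tilt $\gamma=-\beta\psi$ gives

$$\psi'\big(\bar z-\tilde h(x;-\beta\psi)\big)=\Lambda'(\beta),\qquad\Lambda(\beta)=\log\int e^{\beta\psi'z}\,d\eta.$$

The function $\Lambda$ is convex with $\Lambda(0)=0$. Thus $\Lambda(\beta)/\beta\le\Lambda'(\beta)\le\sigma_P(\psi)$.

The array $z^I$ is strictly feasible and has polynomial bit length. So it has a neighborhood in the product of the triangles, with a radius of polynomial bit length, on which all arrays are strictly feasible and $\psi'z\ge\psi'z^I-1/H$. This neighborhood has $\eta$-probability at least $e^{-p}$ for a fixed polynomial $p=p(N,M)$.

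With $\beta=Hp$ we get $\Lambda(\beta)/\beta\ge\psi'z^I-2/H$. By (9), $\Lambda'(\beta)$ is then within $45NM/H<0.1$ of the independence number. Computing $\tilde h(x;-\beta\psi)$ to the inverse-polynomial accuracy $1/(4\|\psi\|)$ therefore determines that number. This proves part 3. ∎

### A.5. Proof of Theorem 3

Fix $\rho$ and $\kappa$, and put $p_t=\kappa_t\rho_t$. Adding the same small positive bundle to every $c_t^*$ preserves (1). So the infimum of $\sum_t\gamma_t\rho_t'c_t^*$ is unchanged if zero bundles are allowed. The solutions $(c^*,v)$ of (1) with $c^*\ge0$ form a polyhedral cone, and the infimum is therefore $0$ or $-\infty$.

By Farkas' lemma, it is $0$ if and only if there are $\nu_{st}\ge0$ such that

$$\sum_t\gamma_t\rho_t'c_t^*-\sum_{s,t}\nu_{st}\big[v_s-v_t+p_s'(c_t^*-c_s^*)\big]$$

has zero coefficients on $v$ and nonnegative coefficients on $c^*$. The first requirement says that $\nu$ is a circulation. Given this, the coefficient on $c_t^*$ is $\gamma_t\rho_t-\sum_s\nu_{st}(p_s-p_t)$, so the second requirement is (5).

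Taking the supremum over $\kappa$ gives the formula for $h$. By Lemma 1, $D=0$ if and only if $\mathbb E[h(\mathbf x;\gamma)]\ge0$ for all $\gamma$. This is condition 2. ∎

### A.6. Proof of Corollary 2

*Part 1.* If $\mathcal K$ is finite, the failure of condition 2 is a linear system in $\gamma$ and one circulation for each pair $(\rho,\kappa)$.

For an interval of discount factors, multiply (5) by $d^{T-1}$. For fixed $T$, the statement that $\gamma$ is certified at $\rho$ is then a first-order formula over the reals with a fixed number of variables and bounded degree. Its quantifiers can be eliminated in polynomial time (Basu et al., 2006). Do this for each $\rho\in\mathcal R$ and add the inequality $\gamma'\mathbb E[\mathbf y]<0$. The resulting system has $T$ unknowns, so it too can be decided in polynomial time.

*Part 2.* Let $Y$ be the set of vectors $(\rho_t'c_t^*)_t$ with coordinate sum one, where $\rho\in\mathcal R$ and $c^*\ge0$ solves (1) for some $\kappa\in\mathcal K$ and some $v$. After normalizing $v_0=0$, all these variables are bounded and the constraints are closed, so $Y$ is compact. By Appendix A.5, $\gamma$ is certified on $\mathcal R$ if and only if it is nonnegative on $Y$.

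The unit vector $u_t$ lies in $Y$ if and only if (1) is solvable with $c_t^*=b\ne0$ and all other bundles zero. In that case (1) forces the $v_s$, $s\neq t$, to be equal, and it reduces to

$$\kappa_t\rho_t'b\le v_t-v_s\le\kappa_s\rho_s'b\qquad\text{for all }s\ne t.$$

So $u_t\in Y$ if and only if (6) holds for $t$.

If every $u_t$ lies in $Y$, then every certified $\gamma$ is nonnegative, and condition 2 always holds. If $u_t\notin Y$, compactness gives $\epsilon\in(0,1)$ such that the $t$-th coordinate is at most $1-\epsilon$ on $Y$. Then $\gamma=(1-\epsilon)(1,\dots,1)'-u_t$ is certified. Any array in which period $t$ has a share of mean expenditure above $1-\epsilon$ violates condition 2. ∎

### A.7. Proof of Proposition 1

Suppose $D=0$ and fix $\epsilon>0$. Choose a latent law with $\|\mathbb E[g]\|\le\epsilon$, and draw $\mathbf e_i$ from it given $\mathbf x_i$, independently across $i$. Let $\mathbf m_n$ be the sample mean of $g(\mathbf x_i,\mathbf e_i)$. Since $h(\mathbf x_i;\gamma)\ge\gamma'g(\mathbf x_i,\mathbf e_i)$, we have $\hat D_n\le\|\mathbf m_n\|$.

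The variable $\|\mathbf m_n-\mathbb E[g]\|$ has mean at most $\bar g/\sqrt n$. Changing one observation changes it by at most $2\bar g/n$. The bounded-differences inequality gives $\mathbb P(\hat D_n>k_n+\epsilon)\le\alpha$. Now let $\epsilon\to0$.

Suppose $D>k_n$, and let $\gamma$ attain the maximum in Lemma 1. The variables $-h(\mathbf x_i;\gamma)$ are i.i.d., lie in $[-\bar g,\bar g]$, and have mean $D$. Their average is at most $\hat D_n$. Hoeffding's inequality gives the stated bound. ∎
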